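# A one-inequality proof of the well-posedness of the generalized pair-wise logit dynamic

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized pair-wise logit dynamic is a nonlinear evolution equation for the distribution of players' actions on an interval. Yoshioka and Tsujimura (2024) proved that, for a bounded Lipschitz utility, it has a unique global solution among probability measures, and that solutions separate at most exponentially in total variation. We give a short, self-contained proof. We write the solution as a weighted average of probability measures, so that nonnegativity and conservation of mass hold by construction. One inequality for this average, together with Banach's contraction principle, gives existence, uniqueness, and the stability estimate. No truncation, auxiliary jump process, or Gronwall lemma is used. It suffices that the utility be bounded, measurable in the action, and uniformly Lipschitz continuous in the probability measure. The same calculation gives continuity in the shape parameter and, for utilities that are Lipschitz functions of the average of a continuous payoff, convergence of the spatial discretization whenever the initial data converge.

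**Keywords:** Generalized logit dynamics; Well-posedness; Total variation norm; Uniformization; Contraction principle

# 1. Introduction

## 1.1 Background

An evolutionary game with a continuum of actions leads to a differential equation for a probability measure. Since probability measures do not form a vector space, an existence proof must explain why the solution stays among them.

The customary method in evolutionary game theory leaves the set of probability measures and then returns to it (Oechssler and Riedel, 2001; Lahkar and Riedel, 2015). One extends the equation to signed measures, truncates it, applies the Picard–Lindelöf theorem, and checks that the solution is nonnegative and has mass one. Yoshioka and Tsujimura (2024) used this method for their generalized pair-wise logit (GPL) dynamic. The extension to signed measures remains in use for related models (Yoshioka, 2024; Yoshioka and Tanaka, 2026).

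A second method comes from nonlinear Markov processes. One freezes the measure in the jump rates, solves the resulting linear problem, and looks for a fixed point of the solution map. Monmarché (2018) estimated this map by coupling. Furrer and Hornung (2026) gave a short analytic argument in an exponentially weighted norm, based on the linear theory of Feller (1940) and Feinberg et al. (2014).

## 1.2 Objective and contribution

Our objective is a simpler proof of the main theorem on the GPL dynamic, Proposition 1 of Yoshioka and Tsujimura (2024). The proof has two steps. First, we write the dynamic as $\mathrm{d}\mu/\mathrm{d}t=R(\mu)-\mu$, where $R$ is a Lipschitz map from probability measures to probability measures. Second, we show that the associated explicit map $\Gamma_\alpha$ on paths, where $\alpha$ is the initial datum, satisfies

$$d(\Gamma_\alpha\mu,\Gamma_\beta\nu)\le\max\{\|\alpha-\beta\|,\ q\,d(\mu,\nu)\}\quad\text{with }q<1$$

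in a weighted distance $d$. For $\alpha=\beta$, this says that the map is a contraction on the whole time axis. For two fixed points, it gives the stability estimate.

The tools are classical. Adding fictitious jumps to make the total rate constant is uniformization (Jensen, 1953). Representing a nonlinear evolution by convex combinations goes back at least to Wild (1951), and the exponential weight is due to Bielecki (1956). The closest precedent in method is the treatment of $u'=Ju-u$, for a Lipschitz self-map $J$ of a closed convex set, in Chapter I of Brézis (1973). Mach et al. (2020) studied equations of this form on probability measures. Our contribution is the reduction of the GPL dynamic to this form and the use of the maximum inequality to prove all assertions together. No theorem from these works is assumed.

**Section 2** states the model and the results. **Propositions 1–3** there contain the three propositions of Yoshioka and Tsujimura (2024) with the same numbers. **Section 3** compares the proofs, and **Section 4** concludes. All proofs are in **Appendix A**.

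# 2. Mathematical model

## 2.1 Preliminary setting

Let $\Omega=[0,1]$, with Borel $\sigma$-algebra $\mathcal B$. The finite signed measures on $\Omega$ form a Banach space $\mathcal M$ under the total variation norm

$$\|\mu\|=\sup\left\{\left|\int_\Omega\varphi\,\mathrm{d}\mu\right| : \varphi\text{ is Borel and }|\varphi|\le1\right\}. \tag{1}$$

The probability measures form a closed subset $\mathcal P$ of diameter 2. We write $\|\cdot\|_\infty$ for the supremum norm of a function. Time integrals are Riemann integrals of continuous $\mathcal M$-valued functions.

## 2.2 Utility and logit function

We impose the following condition on the utility $U:\Omega\times\mathcal P\to\mathbb R$.

***Assumption 1***

*Each $U(\cdot,\mu)$ is Borel measurable, and there are constants $\bar U,L_U>0$ such that $|U|\le\bar U$ and*

$$|U(x,\mu)-U(x,\nu)|\le L_U\|\mu-\nu\|\quad\text{for all }x\in\Omega\text{ and }\mu,\nu\in\mathcal P. \tag{2}$$

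Yoshioka and Tsujimura (2024) assumed boundedness and joint Lipschitz continuity on $\Omega\times\mathcal M_2$, where $\mathcal M_2=\{\mu\in\mathcal M:\|\mu\|\le2\}$. Their hypothesis implies **Assumption 1**. We use the bound $\bar U$ only for **Proposition 2**.

For $\kappa\in[0,1]$, the $\kappa$-exponential function (e.g., Kaniadakis et al., 2020) can be written as

$$e_\kappa(z)=\exp\left(\int_0^z\frac{\mathrm{d}s}{\sqrt{1+\kappa^2s^2}}\right),\quad z\in\mathbb R. \tag{3}$$

Evaluating the integral gives the usual expressions $\left(\kappa z+\sqrt{1+\kappa^2z^2}\right)^{1/\kappa}$ for $\kappa>0$ and $\exp(z)$ for $\kappa=0$. Given a noise intensity $\eta>0$, the logit function is

$$a(x,y,\mu)=\frac{1}{1+e_\kappa\left(\dfrac{U(x,\mu)-U(y,\mu)}{\eta}\right)}\in(0,1). \tag{4}$$

Throughout the paper, we set $C=L_U/\eta$.

## 2.3 Generalized pair-wise logit (GPL) dynamic

The GPL dynamic is

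$$\frac{\mathrm{d}\mu_t(A)}{\mathrm{d}t}=\int_A\left(\int_\Omega a(z,x,\mu_t)\,\mu_t(\mathrm{d}z)\right)\mathrm{d}x-\int_A\left(\int_\Omega a(x,y,\mu_t)\,\mathrm{d}y\right)\mu_t(\mathrm{d}x),\quad A\in\mathcal B. \tag{5}$$

A solution is a path $(\mu_t)_{t\ge0}$ that is norm-continuous on $[0,+\infty)$, is norm-differentiable for $t>0$, and satisfies (5) for $t>0$.

For a Borel function $b:\Omega^2\to[0,1]$ and $\mu\in\mathcal M$, define the measure $S_b\mu$ by

$$\int_\Omega\varphi\,\mathrm{d}(S_b\mu)=\int_\Omega\int_\Omega\big[b(x,y)\varphi(y)+(1-b(x,y))\varphi(x)\big]\,\mathrm{d}y\,\mu(\mathrm{d}x) \tag{6}$$

for bounded Borel $\varphi$. If $\mu\in\mathcal P$, then $S_b\mu\in\mathcal P$. Indeed, it is the law of the action of a player who starts from $x\sim\mu$, samples $y$ uniformly, and switches to $y$ with probability $b(x,y)$.

Set $R(\mu)=S_{a(\cdot,\cdot,\mu)}\mu$. Taking $\varphi$ in (6) to be the indicator of $A$ shows that (5) is exactly

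$$\frac{\mathrm{d}\mu_t}{\mathrm{d}t}=R(\mu_t)-\mu_t. \tag{7}$$

***Lemma 1***

*Under **Assumption 1**, the map $R:\mathcal P\to\mathcal P$ satisfies*

$$\|R(\mu)-R(\nu)\|\le(1+C)\|\mu-\nu\|\quad\text{for all }\mu,\nu\in\mathcal P. \tag{8}$$

## 2.4 Well-posedness

The main result is the following.

***Proposition 1***

*Suppose that **Assumption 1** holds, and let $\kappa\in[0,1]$ and $\eta>0$.*

*(a) For every $\mu_0\in\mathcal P$, the dynamic (5) has exactly one $\mathcal P$-valued solution on $[0,+\infty)$ starting from $\mu_0$.*

*(b) Any two $\mathcal P$-valued solutions $\mu,\nu$ satisfy, with $C=L_U/\eta$,*

$$\|\mu_t-\nu_t\|\le\|\mu_0-\nu_0\|\exp(Ct),\quad t\ge0. \tag{9}$$

***Remark 1:*** If $U$ is defined for signed measures and **Assumption 1** holds with $\mathcal M_2$ in place of $\mathcal P$, as in the original setting, then the solution in (a) is also unique among $\mathcal M$-valued solutions (see **Appendix A**).

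***Remark 2:*** The utility may depend on time, provided that **Assumption 1** holds uniformly in time and $t\mapsto U_t(\cdot,\mu)$ is continuous in $\|\cdot\|_\infty$ for each $\mu\in\mathcal P$. By (15) below, $t\mapsto R_t(\mu_t)$ is then continuous along continuous paths, and the proof of **Proposition 1** is unchanged.

The same calculation compares dynamics with different logit functions.

***Lemma 2***

*Let $a$ and $\tilde a$ be the logit functions of $(U,\kappa)$ and $(\tilde U,\tilde\kappa)$, where both utilities satisfy **Assumption 1**. Any $\mathcal P$-valued solutions $\mu$ and $\tilde\mu$ of the respective dynamics satisfy*

$$\|\mu_t-\tilde\mu_t\|\le e^{(C+1)t}\max\big\{\|\mu_0-\tilde\mu_0\|,\ 2\|a-\tilde a\|_\infty\big\},\quad t\ge0, \tag{10}$$

*where the supremum norm is taken over $\Omega^2\times\mathcal P$.*

Continuity in the shape parameter is a first consequence.

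***Proposition 2***

*Under **Assumption 1**, let $\mu^{(i)}$ solve (5) with $\kappa=\kappa_i\in[0,1]$ $(i=1,2)$ and a common initial condition in $\mathcal P$. For each $T>0$,*

$$\sup_{0\le t\le T}\big\|\mu^{(1)}_t-\mu^{(2)}_t\big\|\le\frac23\left(\frac{\bar U}{\eta}\right)^3e^{(C+1)T}\,\big|\kappa_1^2-\kappa_2^2\big|. \tag{11}$$

*In particular, the left-hand side tends to 0 as $\kappa_1\to\kappa_2$.*

## 2.5 Discretization

As in Yoshioka and Tsujimura (2024), we now restrict attention to

$$U(x,\mu)=g\left(\int_\Omega f(x,y)\,\mu(\mathrm{d}y)\right), \tag{12}$$

where $f:\Omega^2\to\mathbb R$ is continuous and $g:\mathbb R\to\mathbb R$ has Lipschitz constant $L_g$. Partition $\Omega$ into intervals $\Omega_1,\dots,\Omega_N$ of length $1/N$. On each $\Omega_i\times\Omega_j$, let $f_N$ equal the value of $f$ at the center. Define $U_N$ by (12) with $f_N$ in place of $f$. Both $U$ and $U_N$ satisfy **Assumption 1** with any positive $L_U\ge L_g\|f\|_\infty$.

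The semi-discretized dynamic is (5) with utility $U_N$, so it is well-posed by **Proposition 1**. For its solution $\mu^N$, the cell masses $m_i=\mu^N_t(\Omega_i)$ obey the finite system

$$\frac{\mathrm{d}m_i}{\mathrm{d}t}=\frac1N\sum_{j=1}^N\big(a_{ji}m_j-a_{ij}m_i\big),\quad i=1,\dots,N. \tag{13}$$

Here $a_{ij}$ is the value on $\Omega_i\times\Omega_j$ of the logit function of $U_N$, which depends on the measure only through $m_1,\dots,m_N$.

***Proposition 3***

*Let $U$ be as in (12), and let $\mu$ and $\mu^N$ be $\mathcal P$-valued solutions of (5) with utilities $U$ and $U_N$, respectively. Then*

$$\|\mu_t-\mu^N_t\|\le e^{(C+1)t}\max\left\{\|\mu_0-\mu_0^N\|,\ \frac{L_g}{\eta}\|f-f_N\|_\infty\right\},\quad t\ge0. \tag{14}$$

*In particular, if $\|\mu_0-\mu_0^N\|\to0$ as $N\to+\infty$, then $\|\mu_t-\mu^N_t\|\to0$ uniformly on bounded time intervals.*

# 3. Comparison and discussion

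**Table 1** compares our argument with the original proof and with that of Furrer and Hornung (2026). Their theorem gives existence and uniqueness for (5) on bounded time intervals once the Lipschitz continuity of $a$ in the measure has been checked. It also covers general bounded jump kernels that are Lipschitz in the measure and only measurable in time, which we do not consider.

**Table 1.** Steps in three proofs of well-posedness.

| | Yoshioka and Tsujimura (2024) | Furrer and Hornung (2026) | This paper |
|---|---|---|---|
| Auxiliary equation | Truncated dynamic on $\mathcal M$ | Linear Kolmogorov equation for each frozen path | None |
| Nonnegativity and unit mass | Two further arguments | Supplied by the linear theory | Hold by construction |
| Stability estimate | Separate classical estimate | Not stated | Same inequality as existence |
| Theorems invoked | Picard–Lindelöf theorem, Gronwall lemma | Linear existence and uniqueness theorem, contraction principle | Contraction principle |

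Both savings come from the same observation: the integrated form of (7) is an average. An average of probability measures is a probability measure, which removes the auxiliary equation. An average of two numbers is at most the larger one, which removes the separate stability argument. The maximum matters here. Bounding the average by the sum would put a factor $(1-q)^{-1}$ in front of the initial distance, whereas (9) requires the factor 1.

Given (7) and **Lemma 1**, one could also finish by quoting the abstract theory in Brézis (1973), and we claim no new abstract existence theorem. The inequality (18) below proves what is needed from that theory, both solvability and dependence on the data, in one calculation.

The shorter proof also improves the constant. The original argument uses the Lipschitz constant $2+12L_U\eta^{-1}e_\kappa(2\bar U/\eta)$ for the right-hand side of (5), which is exponentially large in $1/\eta$ when $\kappa=0$. The exponent in (9) is $L_U/\eta$ for every $\kappa\in[0,1]$.

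# 4. Conclusion

Under **Assumption 1**, we obtained the global well-posedness of the GPL dynamic from a Lipschitz bound for a single revision of actions and one inequality on paths. Adding an error term gave quantitative continuity in $\kappa$ and, for utilities of the form (12), an error bound for the discretization. The argument uses the boundedness of the jump rates and the forward direction of time. It does not address the forward–backward mean field game that Yoshioka and Tsujimura (2024) connected heuristically to this dynamic.

# Appendix A. Proofs

***Proof of Lemma 1***

If $|\varphi|\le1$, the bracket in (6) lies in $[-1,1]$. It changes by at most $2\|b-b'\|_\infty$ when $b$ is replaced by another Borel function $b':\Omega^2\to[0,1]$. Replacing first $b$ by $b'$ and then $\mu$ by $\nu$ therefore gives

$$\|S_b\mu-S_{b'}\nu\|\le2\|b-b'\|_\infty\|\mu\|+\|\mu-\nu\|\quad\text{for all }\mu,\nu\in\mathcal M. \tag{15}$$

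By (3), $\ln e_\kappa$ is 1-Lipschitz. The function $w\mapsto1/(1+e^w)$ is $\frac14$-Lipschitz, and hence so is $1/(1+e_\kappa)$. Thus, changing each of the two utility values in (4) by at most $\delta$ changes $a$ by at most $\delta/(2\eta)$.

For $\mu,\nu\in\mathcal P$, take $b=a(\cdot,\cdot,\mu)$ and $b'=a(\cdot,\cdot,\nu)$. Then (2) gives $2\|b-b'\|_\infty\le C\|\mu-\nu\|$, and (15) gives (8). □

***Proof of Proposition 1***

Fix $c>C$ and set $q=(1+C)/(1+c)<1$. Let $\mathcal X$ be the set of continuous paths $[0,+\infty)\to\mathcal P$, with the distance

$$d(\mu,\nu)=\sup_{t\ge0}e^{-ct}\|\mu_t-\nu_t\|\le2.$$

This space is complete, because multiplication by $e^{-ct}$ identifies it with a closed subset of the Banach space of bounded continuous $\mathcal M$-valued paths. For $\alpha\in\mathcal P$ and $\mu\in\mathcal X$, set

$$(\Gamma_\alpha\mu)_t=e^{-t}\alpha+\int_0^te^{s-t}R(\mu_s)\,\mathrm{d}s. \tag{16}$$

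The weights are nonnegative and $e^{-t}+\int_0^te^{s-t}\,\mathrm{d}s=1$, so $\Gamma_\alpha$ maps $\mathcal X$ into itself. Equation (7) is equivalent to $\frac{\mathrm{d}}{\mathrm{d}t}(e^t\mu_t)=e^tR(\mu_t)$, whose right-hand side is continuous by (8). Hence the $\mathcal P$-valued solutions starting from $\alpha$ are exactly the fixed points of $\Gamma_\alpha$.

Let $\alpha,\beta\in\mathcal P$ and $\mu,\nu\in\mathcal X$. By (8), we have $\|R(\mu_s)-R(\nu_s)\|\le(1+C)e^{cs}d(\mu,\nu)$. Writing $\theta=e^{-(1+c)t}\in(0,1]$, we obtain

$$\begin{aligned}e^{-ct}\big\|(\Gamma_\alpha\mu)_t-(\Gamma_\beta\nu)_t\big\|&\le\theta\|\alpha-\beta\|+\theta\,(1+C)\,d(\mu,\nu)\int_0^te^{(1+c)s}\,\mathrm{d}s\\&=\theta\|\alpha-\beta\|+(1-\theta)\,q\,d(\mu,\nu).\end{aligned} \tag{17}$$

The last expression is a convex combination, so

$$d(\Gamma_\alpha\mu,\Gamma_\beta\nu)\le\max\big\{\|\alpha-\beta\|,\ q\,d(\mu,\nu)\big\}. \tag{18}$$

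(a) With $\beta=\alpha$, (18) shows that $\Gamma_\alpha$ is a contraction of the nonempty complete metric space $\mathcal X$. By Banach's contraction principle, it has exactly one fixed point.

(b) For two solutions, (18) reads $d(\mu,\nu)\le\max\{\|\mu_0-\nu_0\|,\ q\,d(\mu,\nu)\}$. Since $q<1$ and $d(\mu,\nu)$ is finite, this forces $d(\mu,\nu)\le\|\mu_0-\nu_0\|$. That is, $\|\mu_t-\nu_t\|\le e^{ct}\|\mu_0-\nu_0\|$ for all $t\ge0$. Letting $c\downarrow C$ gives (9). □

***Proof of Remark 1***

In this setting, (15) shows that $R$ is $(1+2C)$-Lipschitz on $\mathcal M_2$. Let $\mu$ be the solution in (a), and let $\nu$ be an $\mathcal M$-valued solution with $\nu_0=\mu_0$. Let $\tau\in(0,+\infty]$ be the first time at which $\|\nu_t\|=2$.

For any finite $T\le\tau$, the calculation (17)–(18) applies on $[0,T]$ with $2C$ in place of $C$, and gives $\nu=\mu$ there. If $\tau$ were finite, we would have $2=\|\nu_\tau\|=\|\mu_\tau\|=1$. Hence $\tau=+\infty$ and $\nu=\mu$. □

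***Proof of Lemma 2***

Take $c=C+1$, and write $D=d(\mu,\tilde\mu)$ and $\varepsilon=2\|a-\tilde a\|_\infty$. Let $\tilde R$ be the map associated with $\tilde a$. By (8) and (15),

$$\|R(\mu_s)-\tilde R(\tilde\mu_s)\|\le(1+C)\|\mu_s-\tilde\mu_s\|+\varepsilon\le e^{cs}\big((1+C)D+\varepsilon\big).$$

Each path is a fixed point of its own map (16). The calculation (17), with $(1+C)D+\varepsilon$ in place of $(1+C)d(\mu,\nu)$, therefore yields

$$D\le\max\left\{\|\mu_0-\tilde\mu_0\|,\ \frac{(1+C)D+\varepsilon}{2+C}\right\}.$$

Thus $D\le\|\mu_0-\tilde\mu_0\|$ or $D\le\varepsilon$, which proves (10). □

***Proof of Proposition 2***

The function $r\mapsto(1+r)^{-1/2}$ is $\frac12$-Lipschitz on $[0,+\infty)$, so (3) gives

$$|\ln e_{\kappa_1}(z)-\ln e_{\kappa_2}(z)|\le\tfrac16\,|\kappa_1^2-\kappa_2^2|\,|z|^3.$$

The argument of $e_\kappa$ in (4) has absolute value at most $2\bar U/\eta$. Since $w\mapsto1/(1+e^w)$ is $\frac14$-Lipschitz, the two logit functions differ by at most $\frac13(\bar U/\eta)^3|\kappa_1^2-\kappa_2^2|$. **Lemma 2** gives (11). □

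***Proof of Proposition 3***

By (12), we have $\|U-U_N\|_\infty\le L_g\|f-f_N\|_\infty$. As shown in the proof of **Lemma 1**, the two logit functions then differ by at most $L_g\|f-f_N\|_\infty/(2\eta)$. **Lemma 2** gives (14). Finally, $\|f-f_N\|_\infty\to0$ because $f$ is uniformly continuous on $\Omega^2$. □
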